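# Limits of Hypothesis Testing with Malicious Robots When Their Trust Distribution Is Uncertain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cavorsi, Akgün, Yemini, Goldsmith and Gil showed that a Fusion Center (FC) can use one-shot trust values to detect an event despite a malicious majority. Their FC knows the trust distribution of the malicious robots. We determine what any decision rule can achieve when this distribution is uncertain. Trust values are binary and independent of the reports. All malicious robots pass the trust check at a common rate, which is known only to lie in an interval of relative width $\eta$. With at least $L$ legitimate and at most $M$ malicious robots, the answer depends on how $T=1+\eta M/L$ compares with the likelihood ratio of a single sensor.

For a fixed proportion of malicious robots, we find the limit of the minimax error except at its jump points. It is zero up to an explicit critical proportion, and then rises in steps to the error of deciding from the prior. For finite networks with $M\ge L$, we give a linear-time test and a lower bound for all tests. Their exponents agree up to constant factors and a factor $1\pm\epsilon$ in $T$. If $\eta>0$ is fixed and robots report unit-variance Gaussian measurements with mean shift $D$, the sharp threshold is $M\sim\eta^{-1}L\exp(D\sqrt{2\ln L}+D^2/2)$. With the simulation parameters of Cavorsi et al. and only an upper bound on the malicious pass rate, large networks tolerate a malicious proportion of 94.9%, against at most 73.7% for their Two Stage Approach.

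## I. Introduction

We consider a Fusion Center (FC) that receives one report from each robot in a network and must decide whether an event has occurred. Most of the robots may be lying. This happens in traffic crowdsensing under a Sybil attack, where a few vehicles submit reports under many identities.

When the FC has only the reports, a malicious half of the network can make them useless [3], [4]. Physical observations such as wireless fingerprints supply separate evidence about each sender [5]. Cavorsi et al. [1] model this evidence as a stochastic *trust value* and propose two tests. The Two Stage Approach (2SA) discards suspicious robots and fuses the remaining reports. The Adversarial Generalized Likelihood Ratio Test (A-GLRT) estimates the identities, the attack and the event jointly. The extended version [2] gives conditions for exponential decay of the 2SA error, and shows that the 2SA falls back on the prior when too many robots are malicious. These results concern particular rules. For a known attack, it has also been observed that discarding suspicious reports wastes information [6].

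Both [1] and [2] assume that the FC knows, or can estimate, the trust distributions of both kinds of robot. An operator can calibrate its own fleet, but the malicious distribution depends on hardware that the attacker chooses. *We ask how many malicious robots the best possible rule can tolerate when this one distribution is known only approximately.*

The obstacle is the following attack. Suppose a road is congested and all malicious robots report that it is clear. The true alarms of a few legitimate robots then resemble the false alarms of a larger legitimate population. The FC could separate the two explanations if it could count the legitimate robots. Under our assumptions, the trust values determine this count only up to a factor $T$. We show that the FC needs measurements whose individual likelihood ratios exceed $T$, and that enough such measurements suffice.

We keep the independence and homogeneity assumptions on trust from [1], and take trust values to be binary, as in its experiment.

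- Theorem 1 gives the limiting minimax error at a fixed malicious proportion, away from its jump points. For equal priors its possible values are $0,\frac14,\frac13,\frac38,\dots$ and $\frac12$.
- Theorem 2 gives an $O(N)$-time test for $N$ robots and general sensors, together with a corresponding finite-network lower bound when at least half of the robots may be malicious.
- Two corollaries give a sharp, superlinear tolerance threshold for Gaussian reports, and the number of calibration samples needed when a likelihood ratio is bounded.

The closest mathematical work concerns two-component mixtures. A variable that shifts only the mixing weight identifies the components only partially [7], [8]. The ambiguity is governed by extreme likelihood ratios, as in learning with label noise [9]. Lemma 1 adapts this known ambiguity. Jochmans, Henry and Salanié [10] remove it by assuming that each component dominates the other in one tail, and the idea of using tails comes from this literature. They treat i.i.d. samples with mixing weights bounded away from zero. Here an adversary chooses one component, its reports may be dependent, and the legitimate proportion may vanish. To our knowledge, the minimax values, finite-network bounds and Gaussian threshold below are new.

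## II. Problem Formulation

There are $N$ robots, divided into a legitimate set $\mathcal L$ and a malicious set $\mathcal M$. The FC knows that $|\mathcal L|\ge L\ge1$, and we write $M=N-L$. Hypothesis $\mathcal H_h$, $h\in\{0,1\}$, has prior probability $\pi_h>0$. Robot $i$ sends a report $Y_i$ in a measurable space $\mathcal Y$.

**Definition 1 (Legitimate robot).** Under $\mathcal H_h$, legitimate reports are i.i.d. with a known law $P_h$. The laws $P_0$ and $P_1$ are distinct and mutually absolutely continuous. Put

$$r_h=\frac{dP_h}{dP_{1-h}},\qquad \Lambda_h=\operatorname{ess\,sup}r_h\in(1,\infty],$$

with $r_0=1/r_1$. Let $\Lambda_{\min}$ and $\Lambda_{\max}$ be the smaller and larger of $\Lambda_0,\Lambda_1$. Let $\Delta=P_1(r_1>1)-P_0(r_1>1)>0$.

The binary reports of [1], with false alarm and missed detection probabilities $P_{\rm FA,L},P_{\rm MD,L}\in(0,\frac12)$, have

$$\Lambda_1=\frac{1-P_{\rm MD,L}}{P_{\rm FA,L}},\qquad \Lambda_0=\frac{1-P_{\rm FA,L}}{P_{\rm MD,L}},\qquad \Delta=1-P_{\rm FA,L}-P_{\rm MD,L}.$$

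**Definition 2 (Malicious robot).** The malicious reports may be any joint randomized function of the true hypothesis and the legitimate reports.

Our tests withstand all such strategies. Our lower bounds use only malicious reports that are i.i.d. given the hypothesis. For binary reports, these are the strategies $(P_{\rm FA,M},P_{\rm MD,M})\in[0,1]^2$ over which [1] takes its worst case.

**Assumption 1 (Trust values).** The FC observes $\alpha_i\in\{0,1\}$ for each robot. Given the identities, these values are independent of one another, of the reports and of the hypothesis. We have $\Pr(\alpha_i=1)=u$ for every legitimate robot and $\Pr(\alpha_i=1)=v$ for every malicious robot. The FC knows $u$, but about $v$ it knows only that $v\in[\underline v,\bar v]$. Here $0\le\underline v\le\bar v<u<1$ and $\bar v>0$.

Define

$$\eta=\frac{\bar v-\underline v}{u-\underline v},\qquad \theta=\frac{v-\underline v}{u-\underline v}\in[0,\eta],\qquad T=1+\eta\frac ML. \tag{1}$$

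Exact calibration is the case $\eta=0$. Knowing only that $v\le\bar v$ is the case $\eta=\bar v/u$. In all cases $\eta\le \bar v/u$, $1-\eta\ge u-\bar v$ and $T\le N/L$.

### A. The objective of the FC

An *attack* specifies $\mathcal L$, $v$ and a reporting strategy. As in [1], the identities and the trust distribution are the same under both hypotheses. The FC may use any rule, including one with private randomization. The minimax error is

$$P_e^*(N,L)=\inf_{\text{rules}}\ \sup_{\text{attacks}}\ \big(\pi_0P_{\rm FA}+\pi_1P_{\rm MD}\big).$$

Deciding from the prior gives $P_e^*\le\pi_{\min}:=\min(\pi_0,\pi_1)$.

**Problem 1.** Find the limit of $P_e^*$ when the malicious proportion is at most a fixed $\bar m\in(0,1)$.

**Problem 2.** Determine how small $P_e^*$ can be when $L/N$ may vanish, and find an efficient rule with that performance.

## III. Approach

We first construct the attacks used in the lower bounds, and then treat the two problems in order.

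We use the following standard facts [11, Ch. 2]. The two error probabilities of any test between laws $\mu$ and $\mu'$ sum to at least

$$\max\Big\{\tfrac12e^{-\mathrm{KL}(\mu\|\mu')},\ \ 1-\sqrt{\mathrm{KL}(\mu\|\mu')/2},\ \ \tfrac12\Big(\int\sqrt{d\mu\,d\mu'}\Big)^2\Big\}. \tag{2}$$

Also, $\mathrm{KL}(\mu^{\otimes N}\|\mu'^{\otimes N})\le N\chi^2(\mu\|\mu')$.

### A. Attacks That Hide the Event

A *mixture attack* makes each robot legitimate independently with probability $\lambda$. Malicious reports are i.i.d. from a law $Q$, which may depend on the hypothesis. Under $\mathcal H_h$ the pairs $(\alpha_i,Y_i)$ are then i.i.d. with law

$$\mu_h(\lambda,v,Q)=\lambda\,\mathrm{Ber}(u)\otimes P_h+(1-\lambda)\,\mathrm{Ber}(v)\otimes Q .$$

Given the identities, this is an admissible attack unless fewer than $L$ robots are legitimate. Hence, if $\lambda\ge\ell$, every rule satisfies

$$\text{worst-case error}\ \ge\ \text{error under the mixture attack}-\Pr(\mathrm{Bin}(N,\ell)<L). \tag{3}$$

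For $\ell=(1+\epsilon/2)L/N\le 1$ and $0<\epsilon\le1$, the Chernoff bound makes the last probability at most $e^{-\epsilon^2L/12}$.

The law $\mu=\mu_h(\lambda,v,Q)$ determines, and is determined by, two measures on $\mathcal Y$. They are the law $\nu$ of the report and the trust deficit $u\nu-\mu(\{1\}\times\cdot)$:

$$\nu=\lambda P_h+(1-\lambda)Q,\qquad u\nu-\mu(\{1\}\times\cdot)=\rho\,Q,\qquad \rho=(1-\lambda)(u-v). \tag{4}$$

Fix $\ell\in(0,1)$, and call $s$ *feasible* if $1\le s\le1+\eta(1-\ell)/\ell$. For feasible $s$,

$$(1-\eta)(1-\ell)\le 1-s\ell\le 1-\ell. \tag{5}$$

Define $v_s$ by $(1-s\ell)(u-v_s)=(1-\ell)(u-\bar v)$. Then $v_1=\bar v$. Since $(u-\bar v)/(1-\eta)=u-\underline v$, (5) gives $v_s\in[\underline v,\bar v]$. All the pairs $(\lambda,v)=(s\ell,v_s)$ have the same value of $\rho$.

**Lemma 1.** Let $s,s'$ be feasible with $s'/s\ge\Lambda_h$. Then $Q=(s'P_{1-h}-sP_h)/(s'-s)$ is a probability measure, and

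$$\mu_h(s\ell,v_s,Q)=\mu_{1-h}(s'\ell,v_{s'},Q).$$

*Proof.* The measure $Q$ has mass one, and it is nonnegative because $P_h\le\Lambda_hP_{1-h}$. The trust deficits in (4) agree. The report laws differ by $\ell\,[\,sP_h-s'P_{1-h}+(s'-s)Q\,]=0$. ∎

If $r_h$ can exceed the ratio of the two legitimate proportions, an exact disguise of this kind is unavailable. The attacker can still add reports in the revealing tail, so that the trust noise of these reports covers the legitimate robots there.

**Lemma 2.** Let $s$ be feasible, and suppose that $2\ell P_h(r_h>s)\le1-s\ell$. There are probability measures $Q,Q'$ such that

$$\chi^2\big(\mu_{1-h}(s\ell,v_s,Q')\,\big\|\,\mu_h(\ell,\bar v,Q)\big)\le\frac{4\ell^2\,s\,P_h(r_h>s)}{\bar v(1-\bar v)(1-s\ell)^2}.$$

*Proof.* Consider the signed measure $\sigma=sP_{1-h}-P_h$. Its total mass is $s-1$, and its negative part has mass $q\le P_h(r_h>s)$. Its variation measure $|\sigma|$ has mass $w=s-1+2q>0$. Set

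$$Q=\frac{|\sigma|}{w},\qquad Q'=\frac{(1-\ell)Q-\ell\sigma}{1-s\ell}.$$

Both have mass one. The hypothesis gives $\ell w\le1-\ell$, so $Q'$ is nonnegative. The density $d\sigma/dQ$ takes the values $\pm w$ and has mean $s-1$ under $Q$. Therefore

$$\chi^2(Q'\|Q)=\frac{\ell^2\,(w^2-(s-1)^2)}{(1-s\ell)^2}=\frac{4\ell^2q(s-1+q)}{(1-s\ell)^2}\le\frac{4\ell^2sq}{(1-s\ell)^2}.$$

The two mixtures have the same report law and the same $\rho$. By (4), their difference is $\pm\rho(Q'-Q)$ on each of $\{1\}\times\mathcal Y$ and $\{0\}\times\mathcal Y$. On these two sets, $\mu_h(\ell,\bar v,Q)$ dominates $(1-\ell)\bar vQ$ and $(1-\ell)(1-\bar v)Q$, respectively. The divergence is thus at most

$$\frac{\rho^2}{(1-\ell)\bar v(1-\bar v)}\,\chi^2(Q'\|Q).$$

Since $\rho^2\le1-\ell$, the lemma follows. ∎

### B. The Minimax Error at a Fixed Proportion

For $k\ge0$, define

$$Z_k=\sum_{j=0}^k\pi_1^j\pi_0^{k-j},\qquad R_0=0,\qquad R_k=\pi_0\pi_1\frac{Z_{k-1}}{Z_k}\quad(k\ge1).$$

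Thus $R_1=\pi_0\pi_1$, and $R_k=k/(2k+2)$ for equal priors.

**Theorem 1.** Fix the priors, the sensor laws, the parameters of Assumption 1, and $\bar m\in(0,1)$. Let $L=\lceil(1-\bar m)N\rceil$ and $T_\infty=1+\eta\bar m/(1-\bar m)$. Then

$$\lim_{N\to\infty}P_e^*(N,L)=\begin{cases}0,&T_\infty<\Lambda_{\min},\\[2pt] R_k,&\Lambda_{\min}^k<T_\infty<\min\{\Lambda_{\min}^{k+1},\Lambda_{\max}\},\ \ k\ge1,\\[2pt] \pi_{\min},&T_\infty>\Lambda_{\max}.\end{cases}$$

In particular, if $\eta>0$ and $\Lambda_{\min}<\infty$, the critical ratio of malicious to legitimate robots is $(\Lambda_{\min}-1)/\eta$.

*Proof.* The statement is symmetric in the hypotheses, so assume $\Lambda_1=\Lambda_{\min}$. Treat the first case as $k=0$. The probabilities $\omega_j=\pi_1^j\pi_0^{k-j}/Z_k$, $0\le j\le k$, satisfy

$$\pi_1\omega_j=\pi_0\omega_{j+1}\quad(j<k),\qquad \pi_1\sum_{j<k}\omega_j=R_k. \tag{6}$$

*a) Lower bound in the second case.* Choose a fixed $\ell>1-\bar m$ close enough to $1-\bar m$ that $\Lambda_1^k$ is feasible. The last term of (3) then tends to zero. Put $s_j=\Lambda_1^j$ for $0\le j\le k$. Let mixture attack $j$ have parameters $(s_j\ell,v_{s_j})$ and use $Q=(\Lambda_1P_0-P_1)/(\Lambda_1-1)$ under both hypotheses.

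By Lemma 1, attack $j$ under $\mathcal H_1$ produces the same data law as attack $j+1$ under $\mathcal H_0$. Hence $P_{\rm MD}^{(j)}+P_{\rm FA}^{(j+1)}=1$ for every rule. By (6), the average error of these attacks with weights $\omega_j$ is at least $R_k$.

*b) The third case.* Choose $\ell>1-\bar m$ so that $s=\Lambda_{\max}$ is feasible, and put $Q^{(h)}=(sP_{1-h}-P_h)/(s-1)$. Attack A has parameters $(\ell,\bar v)$ and uses $Q^{(h)}$ under $\mathcal H_h$. Attack B has parameters $(s\ell,v_s)$ and uses $Q^{(h)}$ under $\mathcal H_{1-h}$. Lemma 1 gives

$$P_{\rm MD}^{A}+P_{\rm FA}^{B}=1=P_{\rm FA}^{A}+P_{\rm MD}^{B}. \tag{7}$$

The errors under A and B therefore sum to at least $2\pi_{\min}$. Together with (3) and $P_e^*\le\pi_{\min}$, this proves the third case.

*c) Upper bound in the first two cases.* Let $b=T_\infty^{1/(k+1)}$, so that $1\le b<\Lambda_1$. We also have $1\le T_\infty<\Lambda_0$. Quantize reports into three cells: $B_1=\{r_1>b\}$, $B_0=\{r_0>T_\infty\}$, and the remainder. The first two are disjoint and have positive probability, so

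$$P_1(B_1)>bP_0(B_1),\qquad P_0(B_0)>T_\infty P_1(B_0). \tag{8}$$

For the rest of this proof, all report laws are laws on these three cells.

For $\lambda\in[1-\bar m,1]$ and $v\in[\underline v,\bar v]$, put $\xi=1+\theta(1-\lambda)/\lambda\in[1,T_\infty]$. Then $\lambda\xi=1-\rho/(u-\underline v)$. For $0\le j\le k$, define the nonempty compact sets

$$\mathcal K_1^j=\{\mu_1(\lambda,v,Q):\xi\le b^{j+1}\},\qquad \mathcal K_0^j=\{\mu_0(\lambda,v,Q):\xi\ge b^j\},$$

where $Q$ is arbitrary.

We claim that these two sets are disjoint. Suppose that $\mu_1(\lambda,v,Q)=\mu_0(\lambda',v',Q')$ lies in both. By (4), the two representations have the same $\rho$. If $\rho=0$, then $\lambda=\lambda'=1$ and the quantized $P_0,P_1$ agree, contrary to (8). If $\rho>0$, then $Q=Q'$, and

$$\lambda'P_0-\lambda P_1=(\lambda'-\lambda)Q,\qquad \frac{\lambda'}{\lambda}=\frac{\xi}{\xi'}\in\Big[\frac1{T_\infty},\,b\Big].$$

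By (8), $\lambda'P_0-\lambda P_1$ is negative on $B_1$ and positive on $B_0$. A multiple of $Q$ cannot take both signs. This proves the claim.

Let rule $j$ choose the hypothesis $h$ whose set $\mathcal K_h^j$ is nearer to the empirical law $\hat\mu$ of the quantized pairs. Fix any attack, let $\lambda=|\mathcal L|/N$, and let $\hat Q$ be the empirical law of the malicious reports, chosen arbitrarily if there are none. Under $\mathcal H_h$, each of the six coordinates of $\hat\mu-\mu_h(\lambda,v,\hat Q)$ has mean square at most $1/(4N)$. Indeed, the legitimate pairs are i.i.d., and given these pairs and all reports, the malicious trust values are independent $\mathrm{Ber}(v)$ variables.

Disjoint compact sets are a positive distance apart. So, uniformly over attacks, rule $j$ is correct with probability $1-O(1/N)$ under $\mathcal H_1$ if $\xi\le b^{j+1}$, and under $\mathcal H_0$ if $\xi\ge b^j$.

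The FC now runs rule $j$ with probability $\omega_j$, a random threshold in the spirit of [12]. Every attack has $\xi\in[b^i,b^{i+1}]$ for some $i\in\{0,\dots,k\}$. By (6), its error is at most

$$\pi_1\sum_{j<i}\omega_j+\pi_0\sum_{j>i}\omega_j+O(1/N)=R_k+O(1/N).\qquad∎$$

For binary reports, the law $Q$ in part a) is a point mass. Thus malicious robots that all send one fixed bit, without sensing anything, already enforce the critical proportion.

### C. Tail Test Algorithm

If both likelihood ratios are unbounded, Theorem 1 says that every fixed $\bar m<1$ is tolerable. Problem 2 then depends on how often large ratios occur. Define

$$G(s)=\min_{h}P_h(r_h>s),\qquad \Gamma(x)=\inf_{1\le s\le\max\{1,x\}}sG(s)\in[0,1].$$

The test weights robot $i$ by $W_i=(\alpha_i-\underline v)/(u-\underline v)$. This is the classical correction for an imperfect screening test [13], evaluated at $\underline v$. The weight has mean $1$ for a legitimate robot and the unknown mean $\theta$ for a malicious one. Write $\langle\varphi\rangle=N^{-1}\sum_i\varphi(Y_i)$. For any score $\varphi$ chosen from the reports $\mathbf Y$ alone,

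$$\mathbb E\Big[\sum_iW_i\varphi(Y_i)\,\Big|\,\mathbf Y\Big]=\sum_{i\in\mathcal L}\varphi(Y_i)+\theta\sum_{i\in\mathcal M}\varphi(Y_i)=(1-\theta)\sum_{i\in\mathcal L}\varphi(Y_i)+\theta N\langle\varphi\rangle. \tag{9}$$

So a score with $\langle\varphi\rangle=0$ cancels the malicious contribution whatever $v$ is. The algorithm tries to build such a score by mixing a tail indicator with

$$z(y)=\frac{\mathbf 1\{r_1(y)>1\}-P_0(r_1>1)}{\Delta}.$$

The mean of $z$ under $P_h$ is $h$, and both $|z|$ and $|1-z|$ are at most $1/\Delta$.

**Algorithm 1: Tail Test**

*Input:* reports, trust values, $P_0,P_1,u,\underline v,\bar v,L$, and $\epsilon\in(0,1)$. *Output:* $\mathcal H_0$ or $\mathcal H_1$.

1. Set $\delta=\epsilon\Delta/5$ and $\kappa=\delta(1-\eta)/10$.
2. If $\langle z\rangle>1/2$, exchange the names of the hypotheses in the remaining steps and replace $z$ by $1-z$.
3. Set $\tau=\max\{(1-\delta)/T,\ \langle z\rangle,\ -\delta\langle z\rangle\}$ and $s=(1+\delta)^2/\tau$.
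4. Set $B=\{r_1>s\}$ and $f=\mathbf 1_B/P_1(B)$. If $P_1(B)=0$, return either hypothesis.
5. Choose $\beta$ by the first case that applies:
   - (i) if $\tau=\langle z\rangle$, set $\beta=0$;
   - (ii) if $\langle f\rangle\ge\tau$ or $\tau=-\delta\langle z\rangle$, set $\beta=(\tau-\langle z\rangle)/(\langle f\rangle-\langle z\rangle)$;
   - (iii) otherwise, set $\beta=1$.
6. Set $F=\beta f+(1-\beta)z$ and $S=\sum_iW_i\,(F(Y_i)-\tau)$.
7. Return $\mathcal H_1$ if $S>4\kappa L$, and $\mathcal H_0$ otherwise.

The algorithm uses $N$ likelihood ratio evaluations, $O(N)$ arithmetic operations and $O(1)$ tail probabilities. The attacker can influence the choice of $B$, so we need a deviation bound that holds for all tails at once. The following is a form of Wellner's ratio inequality [14]. Its proof is in the Appendix.

**Lemma 3.** Let $X_1,\dots,X_n$ be i.i.d. real variables, and put $p(s)=\Pr(X_1>s)$. Let $0<\kappa<1$ and $0<x\le n$. With probability at least $1-2e^{-\kappa^2x/3}$,

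$$\big|\#\{i:X_i>s\}-np(s)\big|\le\kappa np(s)+2x\qquad\text{for all }s.$$

**Theorem 2.** Under Definitions 1 and 2 and Assumption 1, fix $\epsilon\in(0,1)$.

(a) For all $1\le L\le N$, under every attack and either hypothesis, Algorithm 1 errs with probability at most

$$5\exp\Big(-c\,\frac{L^2}{N}\,\Gamma\big((1+\epsilon)T\big)\Big),\qquad c=\Big(\frac{\epsilon\Delta(u-\bar v)}{50}\Big)^4.$$

(b) There are $c',C>0$, depending only on $\epsilon,P_0,P_1,u,\bar v$ and the priors, such that for all $1\le L\le N/2$,

$$P_e^*(N,L)\ge c'\exp\Big(-C\,\frac{L^2}{N}\,\Gamma\big((1-\epsilon)T\big)\Big).$$

*Proof of (a).* Put $\Gamma_+=\Gamma((1+\epsilon)T)$ and $g=G((1+\epsilon)T)$. We may assume $\Gamma_+>0$. Since $(1+\epsilon)T\le2N/L$,

$$Lg\ge\frac{L^2\Gamma_+}{2N}. \tag{10}$$

*a) The legitimate reports.* Let $\mathcal H_h$ be true and let $n=|\mathcal L|\ge L$. Write $n(A)$ for the number of legitimate reports in $A$. Let $\mathcal E$ be the event that

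$$\Big|\sum_{i\in\mathcal L}z(Y_i)-hn\Big|\le\kappa L\quad\text{and}\quad |n(A)-nP_h(A)|\le\kappa nP_h(A)+\kappa Lg$$

for every set $A=\{r_j>s'\}$ with $j\in\{0,1\}$ and $s'\ge1$. Hoeffding's inequality and Lemma 3 with $x=\kappa Lg/2$ give

$$\Pr(\mathcal E^c)\le2e^{-2\kappa^2\Delta^2L^2/N}+4e^{-\kappa^3Lg/6}. \tag{11}$$

The exchange in step 2 leaves $\mathcal E$ unchanged. From now on, condition on reports for which $\mathcal E$ holds, and use the names assigned after step 2.

*b) The parameters.* We have $-1/\Delta\le\langle z\rangle\le1/2$ and $\delta\le\Delta/5\le 1/5$. Hence

$$\frac{1-\delta}{T}\le\tau\le1-\delta,\qquad |\langle z\rangle|\le\frac\tau\delta,\qquad 1\le s\le(1+4\delta)T\le(1+\epsilon)T.$$

It follows that $P_1(B)\ge g>0$ and $sP_1(B)\ge\Gamma_+$. Also $P_0(B)\le P_1(B)/s$.

In case (ii) we have $\tau>\langle z\rangle$. If $\langle f\rangle\ge\tau$, then $0<\beta\le1$. If $\tau=-\delta\langle z\rangle$, then $\beta=(1+\delta)|\langle z\rangle|/(\langle f\rangle+|\langle z\rangle|)$. So $0\le\beta\le1+\delta$ in every case. In cases (i) and (ii), $\langle F\rangle=\tau$. In case (iii), $F=f\ge0$ and $\langle F\rangle<\tau=(1-\delta)/T$.

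*c) The mean under $\mathcal H_0$.* On $\mathcal E$ we have $\sum_{\mathcal L}f(Y_i)\le(1+\kappa)n/s+\kappa L$. Since $\beta(1+\kappa)\le(1+\delta)^2=s\tau$ and $|1-\beta|\le1$,

$$\sum_{i\in\mathcal L}F(Y_i)\le\tau n+3\kappa L.$$

As $\langle F\rangle\le\tau$, (9) gives $\mathbb E[S\mid\mathbf Y]\le3\kappa L$.

*d) The mean under $\mathcal H_1$.* On $\mathcal E$ we have $\sum_{\mathcal L}f(Y_i)\ge(1-2\kappa)n$, and so $\sum_{\mathcal L}F(Y_i)\ge(1-5\kappa)n$. In cases (i) and (ii), (9) gives

$$\mathbb E[S\mid\mathbf Y]\ge(1-\theta)(\delta-5\kappa)n\ge\big((1-\eta)\delta-5\kappa\big)n\ge5\kappa L.$$

In case (iii), use $F\ge0$ and $n+\theta(N-n)\le nT$ in the middle expression of (9):

$$\mathbb E[S\mid\mathbf Y]\ge(1-5\kappa)n-\tau nT=(\delta-5\kappa)n\ge5\kappa L.$$

*e) The trust noise.* We have $\beta\langle f\rangle=\langle F\rangle-(1-\beta)\langle z\rangle\le2\tau/\delta$. Therefore

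$$\langle(\beta f)^2\rangle=\frac{\beta^2\langle f\rangle}{P_1(B)}\le\frac{2(1+\delta)^3}{\delta\,sP_1(B)}\le\frac4{\delta\Gamma_+}.$$

Since $|(1-\beta)z-\tau|\le2/\Delta\le 2/\delta$, we obtain $\sum_i(F(Y_i)-\tau)^2\le16N/(\delta^2\Gamma_+)$.

Given the reports, the $W_i$ are independent and each has range of length $1/(u-\underline v)$. By c) and d), an error requires a one-sided deviation of $S$ by at least $\kappa L$. Hoeffding's inequality bounds its probability by

$$\exp\Big(-\frac{\kappa^2\delta^2(u-\underline v)^2L^2\Gamma_+}{8N}\Big). \tag{12}$$

Put $\kappa_0=\epsilon\Delta(u-\bar v)/50\le1/50$. Then $\kappa\ge\kappa_0$, $\Delta\ge\kappa_0$ and $\delta(u-\underline v)\ge10\kappa_0$. With (10), each exponent in (11) and (12) has magnitude at least $\kappa_0^4L^2\Gamma_+/N$. Adding the three terms bounds the error by

$$2e^{-2y}+4e^{-4y}+e^{-12y},\qquad y=\kappa_0^4L^2\Gamma_+/N,$$

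where we have kept the factors $2$, $1/(12\kappa_0)\ge4$ and $100/8\ge12$ in the exponents. This is at most $7e^{-2y}$. A probability bounded by $7e^{-2y}$ is also bounded by its square root, hence by $5e^{-y}$. ∎

*Proof of (b).* Take $\ell=(1+\epsilon/2)L/N\le3/4$. Because $L\le M$,

$$\frac{1-\ell}{\ell}\ge\frac{1-\epsilon/2}{1+\epsilon/2}\cdot\frac ML\ge(1-\epsilon)\frac ML.$$

So every $s$ with $1\le s\le\max\{1,(1-\epsilon)T\}$ is feasible. Fix one, let $h$ attain the minimum in $G(s)$, and put $J=L^2sG(s)/N$. By (5), $1-s\ell\ge c_0:=(u-\bar v)/4$.

If $J\le c_0L/3$, Lemma 2 applies. It gives two mixture laws, one under each hypothesis, whose $N$-fold products have KL divergence at most $C_1J$, where $C_1=9/(\bar v(1-\bar v)c_0^2)$. Extend each to an attack by choosing any report law under the other hypothesis. Give weight $\pi_1$ to the attack supplying the $\mathcal H_0$ law and weight $\pi_0$ to the other. Then (2) and (3) yield

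$$P_e^*\ge\tfrac12\pi_0\pi_1e^{-C_1J}-e^{-\epsilon^2L/12}. \tag{13}$$

A second bound holds for every $J$. Let exactly $L$ robots be legitimate, and let the others send a fixed report under both hypotheses. The last bound in (2) gives

$$P_e^*\ge\tfrac12\pi_{\min}e^{-C_2L},\qquad C_2=-2\ln\int\sqrt{dP_0\,dP_1}<\infty. \tag{14}$$

Set $c_1=\min\{c_0/3,\ \epsilon^2/(24C_1)\}$, and choose $L_0$ with $e^{-\epsilon^2L_0/24}\le\pi_0\pi_1/4$. If $J\le c_1L$ and $L\ge L_0$, then (13) gives $P_e^*\ge\frac14\pi_0\pi_1e^{-C_1J}$. Otherwise $L\le L_0+J/c_1$, and (14) gives $P_e^*\ge\frac12\pi_{\min}e^{-C_2L_0}e^{-C_2J/c_1}$. In both cases $P_e^*\ge c'e^{-CJ}$, with constants independent of $s$. Taking the supremum over $s$ completes the proof. ∎

To illustrate, suppose that $\eta>0$ is fixed, $L\le N/2$, and $G(s)=\Theta(s^{-\gamma})$ for some $\gamma>0$. Both exponents are then of order $L(L/N)^{\max\{1,\gamma\}}$. Under exact calibration, with $\epsilon<\Lambda_{\min}-1$, they are of order $L^2/N$. So uncertainty about $v$ leaves the order of the exponent unchanged when $\gamma\le1$, and reduces it when $\gamma>1$. For Gaussian reports the threshold is sharp, including its constant.

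**Corollary 2.1 (Gaussian reports).** Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(D,1)$ with $D>0$. Fix the priors and the trust parameters, with $\eta>0$, and put

$$M^*(L)=\frac L\eta\exp\Big(D\sqrt{2\ln L}+\frac{D^2}2\Big).$$

Fix $\epsilon\in(0,1)$ and let $L\to\infty$. If $M\le(1-\epsilon)M^*(L)$, the worst-case error of Algorithm 1 tends to $0$. If $M\ge(1+\epsilon)M^*(L)$, then $P_e^*\to\pi_{\min}$.

*Proof.* Let $\bar\Phi$ be the standard normal tail, so that $G(s)=\bar\Phi((\ln s-D^2/2)/D)$. Put $s_L=\eta M^*(L)/L$. From $\bar\Phi(x)\sim e^{-x^2/2}/(x\sqrt{2\pi})$ we get

$$LG(s_L)\to0,\qquad LG(as_L)\to\infty\ \text{ for each fixed }a\in(0,1).$$

Since $\bar\Phi$ is log-concave, $\ln(sG(s))$ is concave in $\ln s$. Hence $\Gamma(x)=\min\{G(1),xG(x)\}$ for $x\ge1$.

Suppose $M\le(1-\epsilon)M^*$. Then $L^2/N\to\infty$, and $x=(1+\epsilon)T\le(1-\epsilon^2/2)s_L$ for large $L$. Also $TL/N\ge\eta$, so $L^2xG(x)/N\ge\eta LG(x)\to\infty$. Theorem 2(a) gives the first claim.

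Suppose $M\ge(1+\epsilon)M^*$, and take $\ell=(1+\epsilon/2)L/N\to0$. Then $s_L\le\eta/\ell$, so $s_L$ is feasible and $1-s_L\ell\ge1-\eta$. For large $L$, Lemma 2 applies with $s=s_L$ for both values of $h$. The KL divergence between the $N$-fold products is

$$O\big(N\ell^2s_LG(s_L)\big)=O\big(LG(s_L)\big)\to0.$$

Form attacks A and B as in part b) of the proof of Theorem 1, using the laws $Q$ for A and $Q'$ for B. By (2), both sums in (7) are at least $1-o(1)$. Now (3) gives the second claim. ∎

With a bounded likelihood ratio, the FC can pass the linear threshold of Theorem 1 by collecting calibration data. The next result says how much is needed.

**Corollary 2.2 (Cost of calibration).** Fix the priors, $u$, $\bar v$, and sensor laws with $\Lambda_{\min}<\infty$. Suppose the FC knows that $v\in[0,\bar v]$, and also receives $K$ independent $\mathrm{Ber}(v)$ samples that are independent of all other variables. Let $L\to\infty$ and $M/L\to\infty$. The minimax error tends to zero if and only if

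$$\frac{L^2}{N}\to\infty\qquad\text{and}\qquad\frac{K}{(M/L)^2}\to\infty.$$

*Proof.* Suppose both conditions hold. Choose $\zeta$ with $\zeta\sqrt K\to\infty$ and $\zeta M/L\to0$. If $\hat v$ is the sample mean, then $[\hat v-\zeta,\hat v+\zeta]\cap[0,\bar v]$ contains $v$ with probability tending to one, uniformly in $v$. For this interval, $T\le1+2\zeta M/((u-\bar v)L)\to1$. Run Algorithm 1 with this interval and a fixed $\epsilon\in(0,1)$ such that $1+2\epsilon<\Lambda_{\min}$. Eventually $\Gamma((1+\epsilon)T)\ge G(1+2\epsilon)>0$. Shrinking the interval does not decrease the constant $c$, so Theorem 2(a) shows that the error vanishes.

For necessity, take $\ell=3L/(2N)\to0$. Then $s=\Lambda_{\min}$ is eventually feasible. Lemma 1 gives identical network data under opposite hypotheses, with pass rates $\bar v$ and $v_s=\bar v-O(\ell)$. The two laws of the calibration samples have KL divergence $O(K\ell^2)$. By (2) and (3), the error stays bounded away from zero along any subsequence on which $K\ell^2$ is bounded.

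Lemma 2 with $s=1$ gives two laws with the same pass rate and total KL divergence $O(L^2/N)$. The same argument shows that $L^2/N\to\infty$ is necessary. ∎

## IV. Comparison and Numerical Results

We now compare these limits with the two algorithms of [1], using binary reports. All numbers in this section are evaluations of large-network formulas. The constants in Theorem 2 are not optimized, and we make no claim about performance on the small networks used in [1].

**Lemma 4.** In the setting of Theorem 1 with binary reports, suppose that $\bar m/(1-\bar m)>\Delta u/\bar v$. For any choice of its trust threshold and tie-break probability, the worst-case error of the 2SA is at least $\pi_{\min}-o(1)$.

This kind of breakdown is studied in [2]. We include a short proof so that the comparison is self-contained.

*Proof.* Choose a fixed $\ell>1-\bar m$ with $(1-\ell)\bar v\ge\ell\Delta u$. Use the mixture attack with parameters $(\ell,\bar v)$ in which malicious robots always report the wrong hypothesis. The first stage accepts robots independently, using only their trust values. Its acceptance probabilities $p_L$ for legitimate and $p_M$ for malicious robots therefore satisfy $p_M\ge(\bar v/u)p_L$.

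A robot is accepted with the same probability under both hypotheses. It is accepted and reports $1$ with probability $\ell p_LP_{\rm FA,L}+(1-\ell)p_M$ under $\mathcal H_0$, and with probability $\ell p_L(1-P_{\rm MD,L})$ under $\mathcal H_1$. The first quantity is at least the second. The second stage is nondecreasing in the accepted reports, so $P_{\rm FA}\ge1-P_{\rm MD}$. Apply (3). ∎

By Theorem 1, when $\eta>0$ the optimal critical ratio is

$$\frac{\Lambda_{\min}-1}{\eta}\ \ge\ \frac{1}{\max\{P_{\rm FA,L},P_{\rm MD,L}\}}\cdot\frac{\Delta u}{\bar v}.$$

The first factor on the right exceeds $2$ for every sensor allowed in [1], and it is unbounded as the sensors improve. This gain requires only the upper bound $v\le\bar v$. Table I evaluates both thresholds for the two parameter sets of [1].

**Table I. Malicious proportions at which performance changes, with $v\in[0,\bar v]$.**

| | Simulation parameters | Hardware parameters |
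|---|---|---|
| $(P_{\rm FA,L},P_{\rm MD,L})$ | $(0.15,\,0.15)$ | $(0.08,\,0.21)$ |
| $(u,\bar v)$ | $(0.8,\,0.2)$ | $(0.8350,\,0.1691)$ |
| 2SA is no better than the prior above | 73.7% | 77.8% |
| Minimax error tends to zero below | 94.9% | 94.3% |
| Every rule is no better than the prior above | 94.9% | 97.8% |

For the hardware priors $(0.6432,0.3568)$, the limiting minimax error equals $\pi_0\pi_1\approx22.9\%$ throughout the interval between the last two thresholds.

**Example (A-GLRT).** Take the simulation parameters with equal priors and $v=0.2$, and give the A-GLRT the correct trust distributions. Let there be $L$ legitimate robots and $6L$ malicious robots that always report the wrong hypothesis. Under $\mathcal H_1$, the counts of $(\alpha,Y)=(1,1),(0,1),(1,0),(0,0)$, divided by $L$, converge in probability to $0.68,\ 0.17,\ 1.32,\ 4.83$.

The A-GLRT assigns each robot the larger of its legitimate and malicious likelihoods. It then maximizes over the probability $q$ that a malicious robot reports $1$. The logarithm of its numerator, divided by $L$, therefore converges to the maximum over $q\in[0,1]$ of

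$$0.68\ln0.68+0.17\ln\max\{0.17,\,0.8q\}+1.32\ln\max\{0.12,\,0.2(1-q)\}+4.83\ln\max\{0.03,\,0.8(1-q)\}.$$

This function is nonincreasing for $q\le0.2125$. For larger $q$, compared with $q=0$, the second term gains less than $0.27$ and the last loses more than $1.1$. So the maximum is at $q=0$, where the four likelihoods are $(0.68,0.17,0.2,0.8)$.

The denominator is at least its value at $q=0$, where the likelihoods are $(0.12,0.03,0.68,0.8)$. The limiting normalized log-ratio is thus at most

$$0.85\ln(17/3)-1.32\ln3.4<-0.14.$$

The case of $\mathcal H_0$ is symmetric, so the error of the A-GLRT tends to **one**. On the same network, Algorithm 1 with $[\underline v,\bar v]=[0,0.2]$ and $\epsilon=1/2$ has $(1+\epsilon)T=3.75<17/3=\Lambda_{\min}$. Its error is exponentially small in $L$ under every attack.

## V. Conclusion

We determined the limits of hypothesis testing with binary trust values when the malicious pass rate is uncertain. Reliable detection depends on the legitimate measurements whose likelihood ratios exceed about $T=1+\eta M/L$. For fixed $\eta>0$, binary reports tolerate a linear number of malicious robots, with an exact constant more than twice that of the 2SA. Gaussian reports tolerate a superlinear number, with a sharp threshold that a linear-time test attains.

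The positive results rely on two assumptions inherited from [1]: malicious robots share one trust distribution, and their reports are independent of their trust values. The lower bounds remain valid for any adversary with more freedom. We have not determined the limiting error at the jump points in Theorem 1, or the optimal constants in Theorem 2.

## Appendix

### A. Proof of Lemma 3

By the quantile transform, the process $s\mapsto\#\{i:X_i>s\}$ has the same law as $s\mapsto nU_n(p(s))$, where $U_n$ is the empirical distribution function of $n$ independent uniform variables. The ratio $U_n(p)/p$ is a martingale as $p$ decreases. Indeed, given the sample points above $p$, each remaining point lies below $p'<p$ with probability $p'/p$.

Put $p_0=x/n$. For each real $a$, Doob's maximal inequality applies to the submartingale $\exp(aU_n(p)/p)$, as $p$ decreases from $1$ to $p_0$. Its final value is a function of $nU_n(p_0)\sim\mathrm{Bin}(n,p_0)$. Optimizing over $a>0$ and over $a<0$ gives the two binomial Chernoff bounds:

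$$\Pr\Big(\sup_{p_0\le p\le 1}\Big|\frac{U_n(p)}p-1\Big|>\kappa\Big)\le2e^{-\kappa^2np_0/3}=2e^{-\kappa^2x/3}.$$

Outside this event, the claimed inequality holds for $p\ge p_0$. For $p<p_0$, both $np$ and $nU_n(p)$ lie in $[0,2x]$, because $nU_n(p)\le nU_n(p_0)\le(1+\kappa)x$. ∎
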